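# A Short Proof of the Moment Theorem for Regenerative Simulation of Geometrically Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the problem of computing $E_\pi g := \int_{\mathcal X} g(x)\,\pi(dx)$, where $\pi$ is a probability distribution on a measurable space $\mathcal X$ and $g$ is a real, $\pi$-integrable function. In Markov chain Monte Carlo (MCMC), one runs a Markov chain $\Phi=\{X_0,X_1,\dots\}$ whose transition kernel $P$ leaves $\pi$ invariant, and reports the average $\bar g_n := n^{-1}\sum_{i=0}^{n-1}g(X_i)$. Whether a valid standard error can be attached to $\bar g_n$ depends on how fast $\Phi$ converges. The usual requirement is *geometric ergodicity*: for some $0<t<1$ and some finite function $M\ge 0$,

$$\|P^n(x,\cdot)-\pi(\cdot)\| := \sup_A |P^n(x,A)-\pi(A)| \le M(x)\,t^n \qquad (x\in\mathcal X,\ n\ge1). \tag{1}$$

The function $M$ need not be bounded or integrable.

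*Regenerative simulation* obtains a standard error by using a one-step minorization condition to cut the path of $\Phi$ into independent and identically distributed (iid) tours [Mykland, Tierney, and Yu, 1995]. The method is justified when the length of a tour and the sum of $g$ over a tour have finite second moments. Hobert, Jones, Presnell, and Rosenthal [2002, Theorem 2] proved that both moments are finite if $\Phi$ is geometrically ergodic and $E_\pi|g|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. The purpose of this note is to give a short proof of their theorem from first principles.

Their argument has two parts: (i) a geometric bound on the tail of the first regeneration time of the stationary chain, and (ii) a calculation that turns this bound into the required moments.

Part (ii) has already been simplified. Jones, Haran, Caffo, and Neath [2006] extended it to higher moments, and Bednorz and Łatuszyński [2007] sharpened that extension. As presented by Łatuszyński [2009, Lemma 4.3.3], it takes one application each of the inequalities of Minkowski and Hölder. This gives the shortest earlier proof known to us, but it takes (i) as given.

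The difficulty lies in (i). Hobert et al. transfer geometric ergodicity to the split chain by the theory of de-initializing processes [Roberts and Rosenthal, 2001], and then invoke a hitting time theorem of Nummelin and Tuominen [1982, Theorem 2.5]. A recent proof of a version of (i), by Chan, Heydenreich, and Jansen [2026, Lemma 4.2], appeals instead to a theorem of Nummelin and Tweedie. The classical source of such results is the renewal theorem of Kendall [1959], whose standard proof studies generating functions in the complex plane [Meyn and Tweedie, 1993, Theorem 15.1.1].

We replace all of this with one inequality and a one-step recursion. Under stationarity, regeneration into a fixed set has the same probability at every time. Decomposing that probability according to the first such regeneration yields an upper bound on the tail that shrinks by a fixed factor at each step. First entrance decompositions are classical, but we have not found this derivation of (i) in the literature. The resulting proof of the theorem uses only the Markov property and the inequalities of Minkowski and Hölder. It needs no renewal theorem, drift condition, or ergodic property of the split chain, and its constants are explicit.

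Section 2 sets up the split chain and states the theorem, and Section 3 contains the whole proof. Section 4, which is not needed for that proof, applies the same inequality to chains that converge at a sufficiently fast polynomial rate.

## 2 Minorization, Regeneration, and the Moments of a Tour

A *minorization condition* consists of a measurable function $s\ge0$ and a probability measure $Q$ with

$$P(x,\cdot)\ge s(x)\,Q(\cdot)\quad\text{for all }x\in\mathcal X, \qquad c:=E_\pi s>0. \tag{2}$$

Comparing total masses shows that $s\le1$.

The *split chain* $\{(X_n,\delta_n)\}$ of Athreya and Ney [1978] and Nummelin [1978] is generated as follows. When $X_n=x$, toss a coin $\delta_n$ that equals 1 with probability $s(x)$ and 0 otherwise. The next state $X_{n+1}$ comes from $Q$ if $\delta_n=1$, and from $[P(x,\cdot)-s(x)Q(\cdot)]/[1-s(x)]$ if $\delta_n=0$. A subscript on $\Pr$ or $E$ indicates the distribution of $X_0$.

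Let $\mathcal F_n:=\sigma(X_0,\delta_0,\dots,X_{n-1},\delta_{n-1},X_n)$. Given $\mathcal F_n$, the state $X_{n+1}$ has distribution $P(X_n,\cdot)$, and the event $\{\delta_n=1,\ X_{n+1}\in B\}$ has probability $s(X_n)Q(B)$. Hence, for every measurable $B$,

$$\Pr(\delta_n=1,\ X_{n+1}\in B\mid\mathcal F_j)=Q(B)\,P^{n-j}s(X_j)\qquad(0\le j\le n), \tag{3}$$

where $P^ks(x):=\int P^k(x,dy)\,s(y)$ and $P^0s:=s$.

A new *tour* begins after each $n$ with $\delta_n=1$. The length of the first tour and the sum of $g$ over it are

$$N_1:=\inf\{n\ge1:\delta_{n-1}=1\}\qquad\text{and}\qquad S_1:=\sum_{n=0}^{N_1-1}g(X_n).$$

Later tours give pairs $(N_i,S_i)$ in the same way, and these pairs are iid when $X_0\sim Q$.

To see why their moments matter, let $\Phi$ be aperiodic, irreducible and positive Harris recurrent, and let $\tau_R:=N_1+\dots+N_R$. If $E_QN_1^2$ and $E_QS_1^2$ are finite, then $\sqrt R\,(\bar g_{\tau_R}-E_\pi g)$ is asymptotically normal as $R\to\infty$, and the limiting variance is consistently estimated by

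$$\frac{R}{\tau_R^2}\sum_{i=1}^R\,(S_i-\bar g_{\tau_R}N_i)^2$$

[Hobert et al., 2002, Section 2]. The theorem of Hobert et al. supplies the two moments.

**Theorem 1.** *Suppose that the Markov chain $\Phi$ has invariant distribution $\pi$, is geometrically ergodic in the sense of* (1)*, and satisfies the minorization condition* (2)*. If $E_\pi|g|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, then $E_QN_1^2<\infty$ and $E_QS_1^2<\infty$.*

*Remark 1.* The original statement also lists aperiodicity, irreducibility and positive Harris recurrence, which the proof below never calls on. The conclusion concerns the tours of the given pair $(s,Q)$, which may be any pair satisfying (2).

## 3 Proof of the Main Result

**Lemma 1.** *If $\pi$ is invariant for $\Phi$ and* (1) *and* (2) *hold, then there is a $0<\rho<1$ such that $\Pr_\pi(N_1>n)\le\rho^n$ for all $n\ge0$.*

*Proof.* Because $0\le s\le1$, (1) gives $P^ks(x)\le c+M(x)t^k$ for $k\ge1$. The measurable set

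$$B:=\{x: P^{k-1}s(x)\le c+m\,t^k\ \text{ for all }k\ge1\}$$

therefore increases to $\mathcal X$ as $m\to\infty$. Fix $m\ge1$ so large that $a:=c\,Q(B)>0$. Let

$$A_n:=\{\delta_n=1,\ X_{n+1}\in B\},$$

and let $T$ be the first $n\ge0$ for which $A_n$ occurs, with $T=\infty$ if there is none. Clearly $N_1\le T+1$.

By (3) and stationarity, $\Pr_\pi(A_n)=a$ for every $n$. The event $\{T=j\}$ belongs to $\mathcal F_{j+1}$, and on this event

$$\Pr\nolimits_\pi(A_n\mid\mathcal F_{j+1})\le a+m\,t^{n-j}\qquad(n\ge j).$$

For $n>j$ this follows from (3), because $X_{j+1}\in B$. For $n=j$ it holds because $m\ge1$. Since $A_n\subseteq\{T\le n\}$, summing over the values of $T$ gives

$$a\le\sum_{j=0}^n\,(a+m\,t^{n-j})\Pr\nolimits_\pi(T=j),$$

which rearranges to

$$a\Pr\nolimits_\pi(T>n)\le m\,b_n,\qquad\text{where } b_n:=\sum_{j=0}^n t^{n-j}\Pr\nolimits_\pi(T=j). \tag{4}$$

Now put $w_n:=\Pr_\pi(T>n)+b_n$. Then $w_0=1$, and (4) says that $b_n\ge a\,w_n/(a+m)$. As $b_{n+1}=t\,b_n+\Pr_\pi(T=n+1)$, we obtain

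$$w_{n+1}=w_n-(1-t)\,b_n\le\rho\,w_n,\qquad\text{where }\rho:=1-\frac{(1-t)\,a}{a+m}.$$

Hence $\Pr_\pi(N_1>n)\le\Pr_\pi(T\ge n)\le w_n\le\rho^n$. □

*Proof of Theorem 1.* Write $\|Z\|_p:=(E_\pi|Z|^p)^{1/p}$ and $r:=\frac12-\frac1{2+\varepsilon}>0$. By Lemma 1, $N_1$ is finite $\Pr_\pi$-almost surely. Minkowski's inequality, Hölder's inequality, stationarity and Lemma 1 give

$$\|S_1\|_2\le\sum_{n=0}^\infty\|g(X_n)\,I(N_1>n)\|_2\le\sum_{n=0}^\infty\|g(X_n)\|_{2+\varepsilon}\,\big[\Pr\nolimits_\pi(N_1>n)\big]^r\le\frac{\|g(X_0)\|_{2+\varepsilon}}{1-\rho^{\,r}}<\infty .$$

Integrating (2) against $\pi$ shows that $\pi=\pi P\ge c\,Q$. Conditioning on $X_0$ then gives $\Pr_\pi\ge c\Pr_Q$ as measures on paths of the split chain. Thus $N_1$ is also finite $\Pr_Q$-almost surely, and $E_QS_1^2\le c^{-1}\|S_1\|_2^2<\infty$. The case $g\equiv1$ gives $E_QN_1^2<\infty$. □

*Remark 2.* The contribution of this note is the use of (4) and the recursion for $w_n$. The other ingredients are borrowed. Working under $\pi$ and returning to $Q$ through $\pi\ge cQ$ is the strategy of Hobert et al. [2002], and the Minkowski–Hölder step is the one in Łatuszyński [2009, Lemma 4.3.3]. Passing to a set on which convergence is uniform is a standard device; see Roberts and Rosenthal [1997] and Chan et al. [2026].

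*Remark 3.* The sequence $w_n$ has a probabilistic meaning. If $G$ is independent of the chain and $\Pr(G\ge k)=t^k$ for $k=0,1,\dots$, then $w_n=\Pr_\pi(T+G\ge n)$. Inequality (4) says that, after this geometric delay is added to $T$, the hazard rate is at least $1-\rho$ at all times.

## 4 Regeneration and Polynomial Ergodicity

The derivation of (4) made no use of the geometric form of the rate, so it also applies to slower chains. Connections between polynomial mixing rates and moments of regeneration times go back at least to Bolthausen [1980, 1982]. We include the next result to illustrate the method, and claim no priority for its statement.

**Theorem 2.** *Suppose that $\Phi$ has invariant distribution $\pi$ and satisfies* (2)*, and that $E_\pi|g|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. In place of* (1)*, assume that*

$$\|P^n(x,\cdot)-\pi(\cdot)\|\le M(x)\,\kappa_n\qquad(x\in\mathcal X,\ n\ge1),$$

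*where $M\ge0$ is finite, $\kappa_n\ge0$, and $\sum_n n^{2/\varepsilon}\kappa_n<\infty$. Then $E_QN_1^{2+2/\varepsilon}<\infty$ and $E_QS_1^2<\infty$.*

*Proof.* Put $\gamma:=2/\varepsilon$, $\lambda_0=\lambda_1:=1$, and $\lambda_k:=\kappa_{k-1}$ for $k\ge2$. Repeating the proof of Lemma 1 as far as (4), with $\lambda_k$ in place of $t^k$ in the definition of $B$, gives

$$a\Pr\nolimits_\pi(T>n)\le m\sum_{j=0}^n\lambda_{n-j}\Pr\nolimits_\pi(T=j).$$

Let $0\le q\le\gamma$. Multiply by $(n+1)^q$, sum over $n$, and use $n+1\le(n-j+1)(j+1)$. Since $\sum_{i=1}^Ti^q\ge T^{q+1}/(q+1)$, the result is

$$\frac{a}{q+1}\,E_\pi T^{q+1}\le m\left[\sum_{k=0}^\infty(k+1)^\gamma\lambda_k\right]\sum_{j=0}^\infty(j+1)^q\Pr\nolimits_\pi(T=j).$$

The sum in brackets is finite, so the case $q=0$ shows that $E_\pi T<\infty$. Starting from $q=\gamma-\lfloor\gamma\rfloor$ and increasing $q$ in unit steps up to $\gamma$, we find that $E_\pi T^{\gamma+1}<\infty$. Hence $E_\pi N_1^{\gamma+1}<\infty$.

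Next let $K(x,\cdot):=P(x,\cdot)-s(x)Q(\cdot)$. Iterating the identity $\pi=cQ+\pi K$ yields $\pi\ge c\sum_{n\ge0}QK^n$, and $QK^n(A)=\Pr_Q(X_n\in A,\ N_1>n)$. This proves the easy half of Kac's formula: for measurable $h\ge0$,

$$c\,E_Q\sum_{n=0}^{N_1-1}h(X_n)\le E_\pi h. \tag{5}$$

In particular $E_QN_1<\infty$. Taking $h(x)=E(N_1^{\gamma+1}\mid X_0=x)$ in (5) and using the Markov property gives

$$\frac{c}{\gamma+2}\,E_QN_1^{\gamma+2}\le c\,E_Q\sum_{n=0}^{N_1-1}(N_1-n)^{\gamma+1}\le E_\pi N_1^{\gamma+1}<\infty .$$

Finally, $N_1y^2\le|y|^{2+\varepsilon}+N_1^{\gamma+1}$ for every real $y$, as one sees by separating the cases $N_1\le|y|^\varepsilon$ and $N_1>|y|^\varepsilon$. Therefore

$$S_1^2\le N_1\sum_{n=0}^{N_1-1}g(X_n)^2\le\sum_{n=0}^{N_1-1}|g(X_n)|^{2+\varepsilon}+N_1^{\gamma+2}.$$

The right side has finite expectation under $\Pr_Q$, by (5) with $h=|g|^{2+\varepsilon}$ and the preceding bound. □

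*Remark 4.* When $\kappa_n=n^{-d}$, the rate condition reads $d\varepsilon>2+\varepsilon$. The same threshold appears in the central limit theorem for polynomially ergodic chains quoted by Jones et al. [2006, Section 2], where $E_\pi M<\infty$ is assumed as well.
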